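# A short proof of the canonical form theorem for event-recording automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms in the style of Angluin's $L^*$ need a canonical automaton to aim at. Grinchtein, Jonsson and Leucker supplied one for timed systems: every event-deterministic event-recording automaton has a unique equivalent minimal sharply guarded automaton. We give a short proof of this theorem, with its original definitions. The sharp guards are read off the timed language, so that existence and uniqueness follow from one identity. The effect of approximating zones is controlled by a max–min formula, and clock regions are not used. We also derive the canonical form for general deterministic event-recording automata, and the query bounds for learning both classes.

## 1. Introduction

The $L^*$ algorithm [3] infers a regular language from queries by building its unique minimal automaton. Timed automata [1] offer no such target. Even for event-recording automata [2], whose clock values are fixed by the input, a language can have several smallest deterministic automata. The reason is that a guard can be changed freely on clock valuations that never occur.

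Grinchtein, Jonsson and Leucker [12] remove this freedom by requiring guards to be *sharp*. Their Theorem 1 says that each event-deterministic event-recording automaton (EDERA) has a unique equivalent minimal sharply guarded one. Their Theorem 2 gives a similar form, called *simple*, for all deterministic event-recording automata (DERAs).

Their proof of Theorem 1 has three parts. Region equivalence is used to compare exact and approximated postconditions (Lemmas 3 and 10 of [12]), and the fact that approximation adds no new region is stated without proof. Existence uses idempotence of guard tightening and inductions in both directions between two automata (Proposition 9 and Lemma 12). Uniqueness uses accepted words that realize the extreme corners of each guard (Lemmas 11 and 14).

In this paper we replace these parts by two observations.

- Approximating a zone changes nothing once all clock values above the maximal constant are identified. We prove this by writing down a witness.
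- In an EDERA, the valuations at which a transition is taken after a given untimed word are determined by the language. Hence so is the sharp guard.

The second observation names the guarded words that a sharply guarded automaton must accept. It then only remains to see that they form a regular language. Regions, corners and idempotence are not needed, and no lemma of [12] is assumed. The proof takes as given only the Myhill–Nerode theorem and the basic facts on zones that underlie the definitions.

*Related work.* The two canonical forms go back to [10,11]. We keep from [12] the product with the zone graph of Daws and Tripakis [7], the final minimization, and the closure of zones under minimum and maximum, which we put to a different use. We know of no proof of Theorem 1 by other authors. Our treatment of Theorem 2 shares the viewpoint of Majumdar, Mukherjee and Raskin [14], who describe the canonical language as a set of satisfiable simple words and refer to [12] for its regularity. Myhill–Nerode theorems for other timed models appear in [9,17].

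The soundness of zone approximation is known. Bouyer [6] proves it with regions, and Behrmann et al. [4] justify approximations by identifying large clock values, as we do. We therefore claim no novelty for the statement of Lemma 1. The max–min device in its proof is borrowed from the lattice form of the Stone–Weierstrass theorem [15]; see also [16].

*Structure of the paper.* Sections 2 and 3 treat zones and automata. Section 4 proves the main theorem. Sections 5 and 6, on which that proof does not depend, treat simple DERAs and learning. Section 7 concludes.

## 2. Preliminaries

Fix an alphabet $\Sigma$ of size $s\ge1$ and a constant $K\in\mathbb N$. The empty word is $\lambda$. There is a clock $x_a$ for each $a\in\Sigma$, and a reference clock $x_0$. A *valuation* gives each clock a nonnegative real value, and gives $x_0$ the value $0$.

A *timed word over* $a_1\dots a_n$ is a sequence $(a_1,t_1)\dots(a_n,t_n)$ with $0\le t_1\le\dots\le t_n$. Its valuation at event $i$ gives $x_a$ the value $t_i-t_j$, where $j<i$ is the last position with $a_j=a$, or the value $t_i$ if there is no such position.

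A *bound* is an inequality $x-y\prec c$, where $x\ne y$ are clocks, ${\prec}\in\{<,\le\}$ and $c\in\mathbb Z$. It is *$K$-bounded* if $|c|\le K$, *non-strict* if $\prec$ is $\le$, and a *clock bound* if $x$ or $y$ is $x_0$. A *zone* is a set of valuations defined by finitely many bounds, and a *guard* is one defined by clock bounds. A zone or guard is $K$-bounded, or non-strict, if its bounds can be so chosen. One bound per ordered pair of clocks suffices, so the number of $K$-bounded zones is at most
$$B=(4K+3)^{s(s+1)}.$$

We recall the basic facts on zones [5,8]. A nonempty zone $Z$ has a *canonical form*. For each difference $x-y$ that is bounded above on $Z$, it lists the bound $x-y\prec c$ in which $c$ is the supremum and $\prec$ is $\le$ exactly when the supremum is attained. The canonical form of a non-strict zone is non-strict. For a guard $g$, let $post(Z,a,g)$ consist of the valuations obtained from $Z\cap g$ by resetting $x_a$ and then letting any time $t\ge0$ elapse. This is a zone, and it is non-strict if $Z$ and $g$ are.

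The *approximation* $\langle Z\rangle$ is obtained from the canonical form of $Z$ by deleting each bound with $c>K$ and replacing each bound with $c<-K$ by $x-y<-K$. We put $\langle\emptyset\rangle=\emptyset$. Thus $\langle Z\rangle$ is a $K$-bounded zone containing $Z$.

A *guarded word over* $a_1\dots a_n$ is a sequence $w=(a_1,g_1)\dots(a_n,g_n)$, where the $g_i$ are guards. A timed word over $a_1\dots a_n$ *satisfies* $w$ if its valuation at each event $i$ lies in $g_i$. The *postcondition* $sp$ and the *approximated postcondition* $sp_K$ (written $sp_K^<$ in [12]) are defined as follows. Both $sp(\lambda)$ and $sp_K(\lambda)$ are the zone in which all $x_a$ are equal, and
$$sp(w(a,g))=post(sp(w),a,g),\qquad sp_K(w(a,g))=\langle post(sp_K(w),a,g)\rangle .$$
Unwinding the definition gives
$$sp(w)\cap g=\{\text{valuations at the last event of timed words satisfying } w(a,g)\}.\tag{1}$$

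The *truncation* $\bar\gamma$ of a valuation $\gamma$ replaces every value greater than $K$ by $\infty$. For a set $Z$ of valuations, let $\overline Z=\{\bar\gamma\mid\gamma\in Z\}$.

**Lemma 1.** *For every zone $Z$ we have $\overline{\langle Z\rangle}=\overline Z$.*

**Proof.** Given $\gamma\in\langle Z\rangle$, we must find $\gamma'\in Z$ with the same truncation. Call a clock $y$ *small* if $\gamma(y)\le K$. In particular $x_0$ is small. For every clock $x$ and every small $y$ there is $\zeta\in Z$ with
$$\zeta(x)-\zeta(y)\ge\gamma(x)-\gamma(y)\quad\text{or}\quad\zeta(x)-\zeta(y)>K.$$
Otherwise $\gamma$ would violate the canonical bound of $Z$ on $x-y$, and that bound would have $c\le K$. It would be kept in $\langle Z\rangle$ or replaced by $x-y<-K$, which $\gamma$ also violates because $y$ is small.

Add $\gamma(y)-\zeta(y)$ to every coordinate of $\zeta$, including $x_0$. The resulting real vector $\zeta_{xy}$ has $\zeta_{xy}(y)=\gamma(y)$, while $\zeta_{xy}(x)$ is at least $\gamma(x)$ or exceeds $K$. Define, coordinatewise,
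$$\gamma'=\max_{x}\ \min_{y\text{ small}}\ \zeta_{xy}.$$
For every $x$ we have $\gamma'(x)\ge\min_y\zeta_{xy}(x)$, so $\gamma'(x)$ is at least $\gamma(x)$ or exceeds $K$. For small $y$ we have $\gamma'(y)\le\max_x\zeta_{xy}(y)=\gamma(y)$. Hence $\gamma'$ equals $\gamma$ on the small clocks and exceeds $K$ on the others, so it is a valuation with truncation $\bar\gamma$. Finally, every bound is preserved by adding a constant to all coordinates, and by finite minima and maxima. Therefore $\gamma'\in Z$. $\square$

**Lemma 2.** *If $g$ and the guards of $w$ are $K$-bounded, then $\overline{sp_K(w)\cap g}=\overline{sp(w)\cap g}$.*

**Proof.** The truncation of a valuation determines whether it lies in a given $K$-bounded guard. It also determines the truncation after a given reset and delay. So $\overline Z$ determines $\overline{Z\cap g}$ and $\overline{post(Z,a,g)}$ for every $K$-bounded $g$. By Lemma 1 and induction on $w$, we get $\overline{sp_K(w)}=\overline{sp(w)}$, and the claim follows. $\square$

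## 3. Event-recording automata

Deterministic finite automata (DFAs) have partial transition functions unless they are called complete. By the Myhill–Nerode theorem, a nonempty regular language has a unique DFA with fewest states, up to isomorphism, and each state of this *minimal* DFA lies on an accepting run. For the empty language, minimal means one state and no transitions.

**Definition 3.** A *DERA* $D$ is a DFA over a finite set of letters $(a,g)$, with $a\in\Sigma$ and $g$ a guard, in which distinct $a$-transitions from the same state have disjoint guards. Its states are called *locations*. It is *$K$-bounded* if its guards are. It is an *EDERA* if its guards are non-strict, all locations are accepting, and each location has at most one $a$-transition for each $a$. $\square$

We write $S(D)$ for the set of guarded words that $D$ accepts as a DFA. The *language* of $D$ is the set of timed words that satisfy some word of $S(D)$. Two DERAs are *equivalent* if they have the same language. For an EDERA, both $S(D)$ and the language are prefix-closed, and $S(D)$ has at most one word over each $u\in\Sigma^*$.

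## 4. Sharply guarded EDERAs

For a nonempty zone $X$, let $tight(X)$ be the guard defined by all $K$-bounded clock bounds that hold throughout $X$, other than those of the form $x_a>K$. It has three properties.

- **(T1)** $X\subseteq tight(X)\subseteq g$ for every non-strict $K$-bounded guard $g\supseteq X$.
- **(T2)** $tight(X)$ depends only on $\overline X$.
- **(T3)** $tight(X)$ is non-strict if $X$ is.

The first two are immediate. For the third, the canonical form shows that on a non-strict zone a valid bound $x_a<c$ improves to $x_a\le c-1$, and a valid bound $x_a>c$ with $c<K$ improves to $x_a\ge c+1$.

**Definition 4.** A $K$-bounded EDERA $E$ is *sharply guarded* if, for every $w(a,g)\in S(E)$, the zone $X=sp_K(w)\cap g$ is nonempty and $g=tight(X)$. $\square$

This is Definition 7 of [12]. There one intersects all guards $g'$ with $sp_K(w)\cap g'=X$, then deletes upper bounds with constant above $K$ and weakens lower bounds with constant at least $K$ to $x_a\ge K$. Each such $g'$ contains $X$, and for any guard $g''\supseteq X$ the guard $g\cap g''$ is such a $g'$. So the intersection is the least guard containing $X$, and the two operations turn it into $tight(X)$.

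Now let $D$ be a $K$-bounded EDERA with language $L$. Let $U$ be the prefix-closed set of those $u\in\Sigma^*$ over which $L$ has a word. Let $X(ua)$ be the set of valuations at the last event of the words of $L$ over $ua$. It is nonempty exactly when $ua\in U$.

Take any $K$-bounded EDERA $E$ with language $L$, and any word $w(a,g)\in S(E)$ over $ua$. This is the only word of $S(E)$ over $ua$, so (1) gives the identity on which the proof rests:
$$sp(w)\cap g=X(ua).\tag{2}$$
In particular $X(ua)$ is a non-strict zone. By Lemma 2 and (T2),
$$sp_K(w)\cap g\ne\emptyset\ \text{ iff }\ ua\in U,\quad\text{and then}\quad tight(sp_K(w)\cap g)=tight(X(ua)).\tag{3}$$
Accordingly, we define a guarded word $\hat u$ for each $u\in U$ by
$$\hat\lambda=\lambda,\qquad\widehat{ua}=\hat u\,\bigl(a,tight(X(ua))\bigr).$$
The set $\hat L=\{\hat u\mid u\in U\}$ depends only on $L$ and $K$.

**Lemma 5.** *A $K$-bounded EDERA $E$ is sharply guarded and has language $L$ if and only if $S(E)=\hat L$.*

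**Proof.** Suppose that $E$ has language $L$. By (3), it is sharply guarded exactly when $S(E)\subseteq\hat L$. Since $S(E)$ has a word over each $u\in U$, this inclusion is equivalent to equality.

It remains to see that $S(E)=\hat L$ forces $E$ to have language $L$. A word of $L$ over $u$ satisfies $\hat u$, by prefix-closure and the first inclusion of (T1). Conversely, by (2) and the second inclusion, each guard of $\hat u$ is contained in the corresponding guard of the word of $S(D)$ over $u$. So every timed word that satisfies $\hat u$ is in $L$. $\square$

**Theorem 1.** *Every $K$-bounded EDERA $D$ has an equivalent minimal sharply guarded EDERA, and it is unique up to isomorphism. If $D$ has $n$ locations, this automaton has at most $nB$.*

**Proof.** Form a DFA whose states, all accepting, are the pairs $(l,Z)$ of a location of $D$ and a $K$-bounded zone. It starts in $(l_0,sp_K(\lambda))$, where $l_0$ is initial in $D$. For each transition of $D$ from $l$ to $l'$ on $(a,g)$, and each $Z$ that meets $g$, it has the transition
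$$(l,Z)\xrightarrow{\ (a,\ tight(Z\cap g))\ }\bigl(l',\langle post(Z,a,g)\rangle\bigr).$$
While the first component follows a word $w\in S(D)$, the second computes $sp_K(w)$. By (3), a run over $u$ therefore extends to one over $ua$ exactly when $ua\in U$, and the new guard is $tight(X(ua))$. So this DFA accepts $\hat L$, and it has at most $nB$ states.

Let $M$ be the minimal DFA of $\hat L$. Its states are all accepting because $\hat L$ is prefix-closed. Each has at most one $a$-transition because $\hat L$ has at most one word over each untimed word. Its guards are $K$-bounded, and non-strict by (T3). Thus $M$ is an EDERA. By Lemma 5, it is sharply guarded and equivalent to $D$, and every other such EDERA is also a DFA for $\hat L$. Each of them therefore has more locations than $M$ or is isomorphic to it. $\square$

The bound $nB$ is singly exponential, whereas the bound stated in [12] is doubly exponential. The gain comes only from counting zones rather than sets of regions.

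As in [12], sharpness is relative to $K$, which may be any upper bound on the constants of $D$. The next example shows that $K$ must be held fixed in the theorem.

**Example 6.** Let $\Sigma=\{a,b\}$ and let $L$ consist of the prefixes of $(a,1)(a,2)$. Then $X(aa)$ is the single point $x_a=1$, $x_b=2$. The second guard of $\widehat{aa}$ is $x_a=1\wedge x_b\ge1$ for $K=1$, and $x_a=1\wedge x_b=2$ for $K=2$. Both minimal automata have three locations. $\square$

## 5. Simple DERAs

Divide $\mathbb R^{\ge0}$ into the $2K+2$ *elementary intervals* $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. A guard is *simple* if it prescribes one elementary interval for each $x_a$. A guarded word is simple if all its guards are. Each timed word satisfies exactly one simple word.

**Definition 7.** A DERA $E$ is *simple* if its guards are simple and $sp_K(w)\cap g\neq\emptyset$ for every prefix $w(a,g)$ of a word of $S(E)$. $\square$

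**Theorem 2.** *Every $K$-bounded DERA $D$ has an equivalent minimal simple DERA, and it is unique up to isomorphism. If $D$ has $n$ locations, this automaton has at most $nB$.*

**Proof.** Split each guard of $D$ into simple guards. This changes neither the locations nor the language $L$. A timed word now lies in $L$ exactly when its simple word lies in $S(D)$. Let $\tilde L$ be the set of simple words of the members of $L$. It consists of the satisfiable words of $S(D)$.

By (1) and Lemma 2, a DERA $E$ with simple guards is simple exactly when all words of $S(E)$ are satisfiable. So $E$ is simple and has language $L$ exactly when $S(E)=\tilde L$.

By Lemma 2 again, a simple word $w$ is satisfiable exactly when $sp_K(w)\ne\emptyset$. A DFA with at most $B$ states tests this by computing $sp_K(w)$, and its product with $D$ accepts $\tilde L$. Distinct simple guards are disjoint, so the minimal DFA of $\tilde L$ is a DERA. It is the required automaton. $\square$

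## 6. Learning

We now recover the query bounds of [12], using its scheme of translating the queries of $L^*$ into timed queries. The learner knows $\Sigma$ and $K$. It may ask whether a timed word is in $L$. It may also propose an automaton, and it receives a timed counterexample if the language is wrong. In this section $n$ is the number of locations of the canonical automaton, and $m\ge1$ bounds the length of counterexamples.

### 6.1. The $L^*$ algorithm

We use the following facts from [3]. Let the target be a regular language over a finite alphabet $\Gamma$ whose minimal complete DFA has $N$ states.

- $L^*$ maintains growing sets $P,V\subseteq\Gamma^*$ containing $\lambda$, with $|P|=O(Nm)$ and $|V|\le N$. It queries the words of $(P\cup P\Gamma)V$. The longest has length $\ell=O(N+m)$.
- Each hypothesis is a complete DFA that is correct on these words and on earlier counterexamples. Each of its states is reached by a word of $P$.
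- The sizes of the hypotheses increase strictly and never exceed $N$.

Here $N\le n+1$. Sizes 1 and 2 cannot both occur. Indeed, after a one-state hypothesis, all words of length at most 1 have the same answer. A two-state hypothesis would then give that answer to every word, including the counterexample. So there are at most $n$ equivalence queries.

### 6.2. Learning EDERAs

**Corollary 8.** *The language of a $K$-bounded EDERA can be learned with at most $n$ equivalence queries and $O\bigl(sn^2m\ell\binom{s+K+1}{s}\bigr)$ membership queries.*

**Proof.** Run $L^*$ on $\hat L$, over the letters $(a,g)$ with $g$ non-strict and $K$-bounded.

Suppose that $\hat u$ is known. For $\gamma\in sp(\hat u)$, choose a timed word that satisfies $\hat u$ and then performs $a$ at valuation $\gamma$. By (2), applied to the canonical automaton, this word is in $L$ exactly when $\gamma\in X(ua)$, and the answer depends only on $\bar\gamma$.

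A non-strict zone is closed under rounding all coordinates up, or all down (compare [13]). So the integer points of $X(ua)$ determine whether it is empty and which clock bounds it satisfies. It therefore suffices to query one integer point of $sp(\hat u)$ per truncation. The word $u$ fixes an ordering of the $s$ clock values, so there are at most $\binom{s+K+1}{s}$ such truncations. These queries yield $\widehat{ua}$ or show that $ua\notin U$. The queries of $L^*$ lie over $O(sn^2m)$ untimed words of length at most $\ell$, and handling each of these letter by letter gives the bound.

A hypothesis is correct on $P\cup P\Gamma$. Hence its initial state is accepting, no transition leads from a rejecting to an accepting state, and each state has at most one $a$-transition to an accepting state. Deleting the rejecting states leaves an EDERA $H$ with the same guarded words, and we propose $H$. Suppose that a counterexample over $u$ is returned. If it is in $L$, then $\hat u\in\hat L\setminus S(H)$. Otherwise the word of $S(H)$ over $u$ is not in $\hat L$. Either way $L^*$ receives a counterexample of the same length, at a cost within the stated bound. $\square$

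The alphabet used has size $k\ge s2^s\ge s(s+1)$, and $\binom{s+K+1}{s}\le(s+1)\binom{s+K}{s}$. So Corollary 8 implies the bound $O\bigl(kn^2m\ell\binom{s+K}{s}\bigr)$ of [12].

### 6.3. Learning DERAs

**Corollary 9.** *The language of a $K$-bounded DERA can be learned with at most $n$ equivalence queries and $O(s^2n^2m(K+1))$ membership queries.*

**Proof.** Run $L^*$ on $\tilde L$, over the letters with simple guards. Each hypothesis is a DERA, and a timed counterexample is replaced by its simple word. A satisfiable simple word costs one timed query, and an unsatisfiable one costs none. It suffices to show that a simple word $w$ has $O(s^2(K+1))$ satisfiable one-letter extensions. For this we show that the simple guards meeting $sp(w)$ form a chain in the coordinatewise order, so that there are at most $s(2K+1)+1$ of them.

Suppose not. Then there are $\gamma,\gamma'\in sp(w)$, clocks $x,y$ and integers $p,q\in[0,K]$ with
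$$\gamma(x)\le p\le\gamma'(x),\qquad\gamma'(y)\le q\le\gamma(y),$$
where the outer terms differ in both cases. By symmetry, assume that $x$ was reset no earlier than $y$. Then
$$0\le\gamma'(y)-\gamma'(x)\le q-p\le\gamma(y)-\gamma(x).$$
The two values of $y-x$ are distinct, so they lie in different elementary intervals. But $y-x$ is the value that $y$ had at the last reset of $x$, or $0$ if there was none, and $w$ fixes its elementary interval. This is a contradiction. $\square$

## 7. Conclusion

The canonical form theorem for EDERAs rests on two facts. Approximation is invisible after truncation (Lemma 1), and the valuations at which a transition is taken are determined by the language (identity (2)). The rest is minimization of a DFA. The first fact also yields the canonical form for general DERAs. We have not treated the third algorithm of [12], which merges locations by unification and does not aim at a canonical automaton.
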